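# A Sharp Threshold for Learning the Optimal Communication Policy with Extra Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Signal Learning with Messages* (SLM), memoryless agents exchange messages that have no predetermined meaning. Kasai, Kobayashi and Shinohara studied how many messages are needed to represent an optimal policy in deterministic models, and observed that extra messages improve learning. They left open both the reason and the stochastic case.

We determine when extra messages guarantee optimal learning under Profit Sharing. Let $M$ be the number of messages and $\theta$ their total initial weight. As $M\to\infty$, the learned value tends to the centralized optimum in every turn-based finite-horizon stochastic task if and only if $\theta\le M^{o(1)}$. For bounded $\theta$, polynomially many bits per message suffice. Above the threshold, and in particular when all weights start at 1, the agents fail with probability tending to one to remember a single symbol. For three or more agents and fixed $\theta$, two preliminary rounds of talk extend the positive result to simultaneous actions.

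## 1 Introduction

Cooperating agents that are not given a language must learn one while they learn to act. In SLM [2], each agent chooses its messages and actions from its current observation and the last messages it heard. The agents have no memory, so whatever the team remembers must circulate in its messages.

Kasai, Kobayashi and Shinohara [1] asked how large the message set must be for such agents to match agents that remember their whole history. Their analysis of SLM concerns the existence of an optimal policy in deterministic models. In their experiments with Profit Sharing, however, performance kept improving beyond the size at which an optimal policy exists. They posed two problems: to treat stochastic models, and to explain the effect of the extra messages.

We address both problems by analyzing the learning process itself. Each agent makes its choices in proportion to weights, which are reinforced after successful episodes. Each of the $M$ messages starts with weight $\theta/M$. We prove the following.

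- If $\theta\le M^{o(1)}$, then in every turn-based task the learned value approaches that of a central controller who sees the entire joint history. The bound on $M$ is explicit (Theorem 1).
- If $\theta\ge M^\beta$ for some $\beta>0$, there is a fixed task with optimal value 1 in which the learned value is, with probability tending to one, an arbitrarily small prescribed constant (Theorem 2). The threshold is therefore sharp (Theorem 3).
- With at least three agents, fixed $\theta$ and a two-step greeting, the central controller's value is approached in every task, even when actions are simultaneous and unobserved (Theorem 4).

The closest earlier results concern one-step signaling games. Argiento et al. [6] proved that this kind of reinforcement learns the game with two equiprobable states and two signals. Hu, Skyrms and Tarrès [7] showed for larger games that the expected payoff is a submartingale and that suboptimal limits have positive probability. Alexander, Skyrms and Zabell [8] introduced the invention of signals and found that it helps to avoid such limits. Laslier and Walliser [9] treated generic games of perfect information on a fixed tree. In our setting, the information available at each decision must itself be learned.

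Other guarantees use specially designed algorithms for assistance games [10], restrictions on the information structure [11], or recurrent networks near initialization under representability assumptions [12]. Aberdeen and Baxter [13] observed that policy gradients vanish for nearly uniform finite-state controllers and recommended sparse ones. Theorem 2 establishes a related failure for an entire stochastic learning process. We know of no earlier threshold of this kind, or of an earlier optimality theorem for Profit Sharing with learned memory.

Section 2 defines the tasks and Section 3 the learning process. Section 4 contains the theorems and proofs. Section 5 discusses their meaning and limits, and Section 6 concludes.

## 2 Dec-POMDP-Com

We use an episodic form of the model of Goldman and Zilberstein [3], with free messages.

**Definition 1 (Task).** A *task* has $n\ge2$ agents, a horizon $T$, and finite sets $S$, $\boldsymbol\Omega$ and $\boldsymbol A$ of states, joint observations and joint actions. The initial state, the transitions and the observations may all be random. Every observation shows the current step $t$, and the available actions may depend on $t$. After step $T$, the episode *succeeds* with probability $R(s)$, where $s$ is the final state. We assume $r:=\min_sR(s)>0$. The *value* of a policy is its probability of success.

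Any finite-horizon return can be put in this form without changing the optimal policies: record it in the state, map it affinely into $[1/2,1]$, and use the result as $R$.

**Definition 2 (Centralized Value).** A *history* is a sequence $h=(\boldsymbol o^1,\boldsymbol a^1,\dots,\boldsymbol o^t)$. We write $V^*$ for the largest value of a policy that maps histories to joint actions. We write $V^*(h)$ for the optimal value from $h$, and $Q^*(h,\boldsymbol a)$ for the optimal value after taking $\boldsymbol a$ at $h$.

A deterministic policy attains $V^*$. No joint policy exceeds it, whatever memory and messages the agents have.

**Definition 3 (Turn-Based Task).** A task is *turn-based* if at most one agent has a choice of action at each step, and $\boldsymbol o^{t+1}$ determines $\boldsymbol a^t$ for $t<T$. When $n=2$, we also require that both agents receive the same observation.

Every task with $n\ge3$ can be made turn-based without changing $V^*$. Split each step into $n$ steps. In the $i$-th of them, agent $i$ commits to its action, which it observes at the following step. The original transition takes place after the $n$-th.

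## 3 Learning of Communication Codes

### 3.1 Signal Learning with Messages

Each agent has the message set $\{1,\dots,M\}$. Let $\boldsymbol m^t_{-i}$ denote the messages sent at step $t$ by the agents other than $i$, with $\boldsymbol m^0$ null.

**Definition 4 (Local Policy on SLM).** At step $t$, agent $i$ chooses its message from $(o_i^t,\boldsymbol m^{t-1}_{-i})$, and then its action from $(o_i^t,\boldsymbol m^t_{-i})$.

An agent does not hear itself. This is why Definition 3 treats $n=2$ separately: with two agents, no chain of messages carries $o_1^1$ to agent 1's action at step 3.

### 3.2 Profit Sharing

We use Profit Sharing [4] with proportional choice and undiscounted credit, which is also the rule of Roth and Erev [5]. For each input in Definition 4, the agent keeps an *urn*, that is, a vector of weights on its possible outputs. The input is the *key* of the urn. A draw returns each output with probability equal to its *share* of the total weight.

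Initially every action has weight 1 and every message has weight $\theta/M$, where $\theta>0$. Starting all weights at 1 corresponds to $\theta=M$.

**Algorithm 1.** One episode for agent $i$

1. For $t=1,\dots,T$:
   - observe $o_i^t$;
   - send a message drawn from the message urn with key $(o_i^t,\boldsymbol m^{t-1}_{-i})$;
   - perform an action drawn from the action urn with key $(o_i^t,\boldsymbol m^t_{-i})$.
2. If the episode succeeds, add 1 to the weight of each output drawn.

Since observations show the step, no urn is used twice in an episode. Let $V_k$ be the value of the randomized joint policy given by the weights after $k$ episodes.

## 4 Theoretical Analysis

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$. The first lemma is a standard consequence.

**Lemma 1.** *Let $Z_1,Z_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\ldots$ Let $\kappa\in(0,1]$ and $z>0$. Each of the inequalities*

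$$\sum Z_k\le(1+\kappa)\sum\mu_k+z/\kappa,\qquad \sum Z_k\ge(1-\kappa)\sum\mu_k-z/\kappa$$

*holds for all partial sums with probability at least $1-e^{-z}$.*

**Proof:** We have $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\exp\sum(s\kappa Z_k-(s\kappa+\kappa^2)\mu_k)$ is a supermartingale for $s=\pm1$. Apply Ville's inequality. ■

The next lemma extends the submartingale theorem of [7] to every task.

**Lemma 2.** *From any positive initial weights, $(V_k)$ is a submartingale. Hence it converges almost surely to a limit $V_\infty$, and $\mathbb EV_\infty\ge\mathbb EV_k$ for all $k$.*

**Proof:** Let $\pi$ assign a probability vector to every urn. For a trajectory $\tau$, let $\pi(\tau)$ be the product of the probabilities of its draws. The value of $\pi$ is $V(\pi)=\sum_\tau\rho(\tau)\pi(\tau)$, where $\rho(\tau)$ is the product of the environment's probabilities and the final success probability.

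Draw the vectors of $\pi$ independently from the Dirichlet distributions whose parameters are the current weights, and write $\langle\cdot\rangle$ for the expectation. No urn occurs twice in $\tau$. So the next episode follows $\tau$ and succeeds with probability $\rho(\tau)\langle\pi(\tau)\rangle$, and $V_k=\langle V\rangle$.

Reinforcing $\tau$ multiplies the Dirichlet density by $\pi(\tau)/\langle\pi(\tau)\rangle$. The conditional mean of $V_{k+1}-V_k$ is therefore

$$\sum_\tau\rho(\tau)\langle\pi(\tau)\rangle\left(\frac{\langle V\pi(\tau)\rangle}{\langle\pi(\tau)\rangle}-\langle V\rangle\right)=\langle V^2\rangle-\langle V\rangle^2\ge0.\qquad■$$

### 4.1 Below the Threshold

By Lemma 2, it is enough to show good performance over some finite period. For this we compare the process with one that has unlimited messages, built from the urn of Blackwell and MacQueen [14] in the spirit of [8].

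**Definition 5 (Free Process).** The *free process* is Algorithm 1 with the following rule for messages. Suppose that a message urn $u$ has been used in $N$ successful episodes. With probability $\theta/(\theta+N)$ it *invents* the message $(u,\xi)$, where $\xi$ is a new uniform variable on $(0,1]$. Otherwise it repeats its message from one of those $N$ episodes, chosen uniformly.

**Lemma 3.**

1. *Suppose that, except with probability $\delta$, the free process makes at most $U$ inventions in its first $K$ episodes. Then it can be coupled with the $M$-message process so that these episodes agree, up to the names of messages, except with probability $\delta+U^2/M$.*
2. *The value of the free process is a submartingale.*
3. *Suppose that $n\ge3$, or that the agents receive the same observations. In the free process, the key of an action urn at step $t$ determines $\boldsymbol o^1,\dots,\boldsymbol o^t$.*

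**Proof:** (1) Rename $(u,\xi)$ as $\lceil M\xi\rceil$. An urn of the $M$-message process also draws uniformly with probability $\theta/(\theta+N)$, and otherwise repeats a past successful draw. So the processes agree until two inventions receive the same name. Among the first $U$ inventions, this has probability at most $U^2/M$.

(2) Take any state of the free process and give its finitely many messages distinct names. Apply Lemma 2 to the resulting weights, couple the next two episodes as in (1), and let $M\to\infty$.

(3) A message determines its urn, and hence the sender's observation and the messages that the sender had heard. If $n\ge3$, then $\boldsymbol m^t_{-i}$ contains messages from two different agents. It therefore determines $\boldsymbol o^t_{-i}$ and all of $\boldsymbol m^{t-1}$, and we continue backwards. With identical observations, any one chain of messages suffices. ■

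**Theorem 1.** *There is an absolute constant $C$ with the following property. For every turn-based task, every $\theta>0$ and every $\varepsilon\in(0,1)$, if*

$$M\ge\left(\frac{2^Tn|\boldsymbol\Omega||\boldsymbol A|(1+\theta)}{r\varepsilon}\right)^{CnT^2},\tag{1}$$

*then $\mathbb EV_\infty\ge V^*-\varepsilon$.*

**Proof:** Put $\delta=\varepsilon/6$ and $\varepsilon_t=\delta5^{-t}$. For a large absolute constant $C_0$, let

$$Y=\frac{C_05^Tn|\boldsymbol\Omega||\boldsymbol A|(1+\theta)}{r\varepsilon},\qquad K=\lceil\exp(Y^{6T})\rceil,$$

$$\Lambda=\frac{26(1+\theta)\log K}{r},\qquad U=\lceil nT(|\boldsymbol\Omega|\Lambda^n)^T\rceil.$$

Then $\log U=O(nT^2\log Y)$. Hence $z:=\log(4U/\delta)\le Y^2$ if $C_0$ is large, and (1) gives $U^2/M\le\delta$ if $C$ is large.

We study the first $K$ episodes of the free process. When Lemma 1 is applied to an urn, the sum runs over its uses. Each term is conditioned on the earlier episodes and on the observations, messages and actions that precede the use. For union bounds, urns are numbered in order of first use.

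*Step 1: few messages are invented.* At a use of a given message urn, let $\mu=\theta/(\theta+N)$ be the probability of invention. The sum of $\mu$ over successful uses is at most

$$\sum_{N<K}\frac{\theta}{\theta+N}\le2(1+\theta)\log K.$$

Each use is successful with probability at least $r$. Apply Lemma 1 twice, with $2\log K$ in place of $z$. With $\kappa=1/2$, it bounds the sum of $\mu$ over all uses by $12(1+\theta)r^{-1}\log K$. With $\kappa=1$, it then bounds the number of the urn's inventions by $\Lambda$.

At most $nTK$ message urns are used, so this holds for all of them except with probability $2nT/K\le\delta$. In that case, each sequence $(\boldsymbol o^1,\boldsymbol m^1,\dots,\boldsymbol o^t,\boldsymbol m^t)$ has at most $|\boldsymbol\Omega|\Lambda^n$ one-step extensions that occur. So there are at most $U$ inventions, and at most $U$ action urns are used.

*Step 2: settled urns act well.* We consider only action urns that have a choice, and identify the chosen action with the joint action. By Lemma 3(3) and Definition 3, such an urn at step $t$ determines the history $h$. Fix an optimal action $a^*$ for $h$. We use three terms.

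- An action $a$ is *bad* if its gap $V^*(h)-Q^*(h,a)$ exceeds $\varepsilon_t$.
- The urn is *settled* while the bad actions have total share at most $\varepsilon_t$.
- An episode is *$t$-irregular* if it uses an unsettled urn at step $t$ or later.

A draw from a settled urn at step $t'$ has expected gap at most $2\varepsilon_{t'}$. For any policy, the loss against the optimum is the expected sum of the gaps. Apply this to the policy that follows the urns until it meets an unsettled one, and plays optimally from there. Since $\sum_{t'>t}2\varepsilon_{t'}\le\varepsilon_t/2$, after $a^*$ is drawn at step $t$ we have

$$\mathbb P(\text{success or }(t+1)\text{-irregular})\ge y:=V^*(h)-\varepsilon_t/2.\tag{2}$$

In the same way, at the start of any episode,

$$\mathbb P(\text{success or }1\text{-irregular})\ge V^*-\delta/2.\tag{3}$$

After a bad action, the probability of success is at most $x:=V^*(h)-\varepsilon_t$.

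*Step 3: irregular episodes are rare.* Let $I_t$ be the number of $t$-irregular episodes, and put $L_t=\lfloor\exp(Y^{5(T+1-t)})\rfloor$. We apply Lemma 1 four times to each of the first $U$ action urns. These inequalities and Step 1 all hold except with probability $2\delta$. On that event we prove $I_t\le L_t$ by backward induction, starting from $I_{T+1}=0$.

Put $\ell=Y^{5(T-t)}\ge\log L_{t+1}$ and $\kappa=\varepsilon_t/10$. Take an urn at step $t$ that has a bad action, since the other urns are always settled. Let $w$ be its total weight, $b$ the weight of its bad actions, and $g$ the weight of $a^*$. Let $\sigma$ be the sum of $1/w$ over its uses so far. We compare logarithms of weights, as is usual for this rule [15].

First, the variable $\mathbf 1[\text{bad action and success}]/b$ has conditional mean at most $x/w$. Its sum is at least $\log b-\log|\boldsymbol A|$. Hence

$$\log b\le\log|\boldsymbol A|+(1+\kappa)x\sigma+z/\kappa.\tag{4}$$

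Second, let $W$ be the sum of $1/g$ over the first $L_{t+1}$ draws of $a^*$, or over all of them if there are fewer. The successful draws contribute at most $1+\ell$, and each draw succeeds with probability at least $r$. Lemma 1 with parameter $1/2$ gives

$$W\le(2/r)(1+\ell+2z)\le8Y^3\ell.$$

Third, consider the variable that equals $1/g$ if $a^*$ is drawn and the episode succeeds or is $(t+1)$-irregular, and equals 0 otherwise. By (2), its conditional mean is at least $y/w$. Successful episodes contribute at most $1+\log g$ to its sum. Irregular episodes contribute at most $W$, because there are at most $L_{t+1}$ of them and $g$ never decreases. Hence

$$(1-\kappa)y\sigma\le1+\log g+W+z/\kappa.\tag{5}$$

We have $0<x/y\le1-\varepsilon_t/2$ and $(1+\kappa)/(1-\kappa)\le1+\varepsilon_t/4$. Combining (4) and (5) with $g\le w$, we obtain at all times

$$\log b\le(1-\varepsilon_t/4)\log w+30Y^3\ell.$$

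An unsettled urn has $b>\varepsilon_tw$, and therefore $w<w_0:=\exp(124Y^4\ell)$.

Fourth, each use increases $w$ by 1 with probability at least $r$. By Lemma 1, there are at most $1+(2/r)(w_0+2z)$ uses with $w<w_0$. Thus

$$I_t\le L_{t+1}+U\bigl(1+(2/r)(w_0+2z)\bigr)\le\exp(Y^5\ell),$$

which completes the induction.

*Step 4: return to $M$ messages.* Since $L_1\le\delta K$, we have $\mathbb EI_1\le3\delta K$. By (3), the expected fraction of successful episodes in the free process is at least $V^*-4\delta$. The coupling of Lemma 3(1) fails with probability at most $2\delta$. For the $M$-message process, Lemma 2 now gives

$$\mathbb EV_\infty\ge\frac1K\sum_{k<K}\mathbb EV_k\ge V^*-6\delta.\qquad■$$

### 4.2 Above the Threshold

We now show that a large initial weight can prevent the agents from ever learning to remember.

**Definition 6 (Delayed Recall Problem).** Let $\eta\in(0,1)$, and let $B\ge2/\eta$ be an integer.

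- At step 1, all agents see a uniformly random symbol $x\in\{1,\dots,B\}$. Later observations show only the step.
- The only choice of action is made by agent 1 at step $T$. It either passes or guesses a symbol.
- A pass succeeds with probability $\eta$, a correct guess with probability 1, and a wrong guess with probability $1/B$.

This task is turn-based. Relaying $x$ with $B$ messages attains $V^*=1$. For $T\ge2$, the best value without communication is $\eta$.

Individual message urns move far from uniform during learning. The next lemma shows that their combined effect can nevertheless stay uniform forever. Controlling a polynomial together with all its derivatives is an idea of Kim and Vu [16]. Here it is adapted to reinforced variables with a small bias.

Let $p_{uj}$ be the share of message $j$ in urn $u$, and let $p^0$ be the point where all shares equal $1/M$. Call a polynomial in the shares *admissible* if its coefficients are nonnegative and each monomial has degree at most one in the variables of each urn. Put $H=M^{\beta/2}$ and

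$$\|f\|=\max_\Gamma H^{-|\Gamma|}\,\partial_\Gamma f(p^0),$$

where $\Gamma$ ranges over all sets of variables, including the empty set.

**Lemma 4.** *Fix $\beta>0$ and $D$, and let $M\to\infty$ with $\theta\ge H^2$. Consider at most $M^D$ message urns, to which weight is added one unit at a time, up to a stopping time. Suppose that the urn $u$ is determined before each addition. Suppose also that, if $u$ has had $N$ earlier additions, the unit goes to $j$ with conditional probability between $(1-\psi(N))p_{uj}$ and $(1+\psi(N))p_{uj}$, where $\psi\ge0$ is deterministic and*

$$\sum_{N\ge0}\frac{\psi(N)}{\theta+N+1}=o(1).\tag{6}$$

*Let $\mathcal F$ be a family of at most $M^D$ admissible polynomials of degree at most $D$. Then, with probability $1-o(1)$,*

$$|f(p)-f(p^0)|\le o(1)\|f\|$$

*for all $f\in\mathcal F$ at all times.*

**Proof:** Discard the zero polynomial, and enlarge $\mathcal F$ by all nonzero partial derivatives. Its size remains polynomial in $M$. Note that $\|\partial_{uj}f\|\le H\|f\|$. Stop the process as soon as $f(p)>2\|f\|$ for some $f\in\mathcal F$.

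Fix $f\in\mathcal F$ and $s=\pm1$. Put

$$w_N=\theta+N+1,\qquad \zeta(N)=8H^{3/2}/w_N,\qquad \chi=2\psi+\zeta.$$

For large $M$ we have $\zeta\le1$. Define $c(0)=1$ and

$$c(N+1)=c(N)\frac{w_N}{w_N+s\chi(N)}.$$

By (6), $\sum\chi(N)/w_N\le o(1)+8H^{3/2}/\theta=o(1)$. So $c(N)=1+o(1)$ uniformly in $N$.

Let $X$ be $f$ evaluated at the scaled shares $c(N_u)p_{uj}$, where $N_u$ counts the additions to $u$. Then $X=(1+o(1))f(p)$.

Consider an addition to $u$, with $N_u=N$. Let $d_j$ be $\partial_{uj}f$ evaluated at the scaled shares. It does not depend on the variables of $u$, and $0\le d_j\le4H\|f\|$ before stopping. If the unit goes to $J$, the new shares are $((w_N-1)p_{uj}+\mathbf 1[j=J])/w_N$. The increment of $X$ is therefore

$$\Delta X=\frac{c(N)}{w_N+s\chi}\Bigl(d_J-(1+s\chi)\sum_jp_{uj}d_j\Bigr).$$

Put $\lambda=H^{1/2}/\|f\|$, $Z_j=\lambda c(N)d_j/(w_N+s\chi)$ and $\bar Z=\sum_jp_{uj}Z_j$. Then $0\le Z_j\le\zeta$ and $s\lambda\Delta X=sZ_J-(s+\chi)\bar Z$. Conditionally on the past, $|\mathbb EZ_J-\bar Z|\le\psi\bar Z$, so

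$$\mathbb Ee^{sZ_J}\le1+(s+\zeta)\mathbb EZ_J\le e^{(s+\chi)\bar Z}.$$

Thus $e^{s\lambda X}$ is a supermartingale. Except with probability $\exp(-H^{1/4})$, we have

$$s(X-f(p^0))\le H^{-1/4}\|f\|$$

up to and including the time of stopping.

Take a union bound over $f$ and $s$. Since $f(p^0)\le\|f\|$, the claimed estimate holds up to and including that time. In particular, no $f$ ever exceeds $2\|f\|$, so the additional stopping never occurs. ■

**Theorem 2.** *Let $n\ge2$, $\beta\in(0,1]$ and $\eta\in(0,1)$. Put $q=\lceil16n/\beta\rceil$. In the Delayed Recall problem with $n$ agents,*

$$T=1+\lceil2(n-1)/\beta\rceil\quad\text{and}\quad B=\lceil16q/\eta\rceil,$$

*we have $\mathbb P(V_\infty=\eta)\to1$ as $M\to\infty$ with $\theta\ge M^\beta$.*

**Proof:** Put $d=n-1$. Failed episodes change nothing, and there are almost surely infinitely many successes. In this proof $k$ counts successes, and $y=k/M^d$.

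*Step 1: the distribution of keys.* Take a symbol $x$, an agent $i$, a step $t\in\{T-1,T\}$ and a tuple $v$ of $d$ messages. Let $F(p)$ be the probability that $\boldsymbol m^t_{-i}=v$, given $x$.

Call a pair (agent, step) with step at most $t$ a *position*. Then $F$ is a sum over the assignments of messages to positions that have $\boldsymbol m^t_{-i}=v$. Each term is a product of $nt$ shares, one for each position. So $F$ is admissible and $F(p^0)=M^{-d}$. We claim that

$$\|F\|=M^{-d}.\tag{7}$$

If $\partial_\Gamma F\ne0$, the variables in $\Gamma$ occupy distinct positions. Each fixes the message at its own position and the messages in its key. If $\Gamma$ and $v$ together fix $e$ positions outside $\Gamma$, then $\partial_\Gamma F(p^0)\le M^{-e}$.

Suppose first that some step contains no position of $\Gamma$, and take the last such step. Then $d$ of its positions are fixed, by $v$ if it is step $t$, and otherwise by a key at the next step. So $e\ge d$.

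Otherwise $|\Gamma|\ge t\ge2d/\beta$, and $H^{-|\Gamma|}\le M^{-d}$. This proves (7).

*Step 2: three conditions.* Consider the following conditions on the weights after $k$ successes.

- **(a)** Every $F$ from Step 1 lies in $[\frac12M^{-d},2M^{-d}]$.
- **(b)** If $y\le H$, every message urn of step $T$ has had at most $5BH$ additions.
- **(c)** If $y\ge H$, each of agent 1's action urns at step $T$ guesses with probability at most $y^{-1/2}$.

They hold at $k=0$. Let $k^*\le\infty$ be the first $k$ at which one fails, and stop the process there. Every success of the stopped process is then generated from weights that satisfy all three conditions. We show that, with probability $1-o(1)$, they hold at every finite $k\le k^*$. On that event $k^*=\infty$, and (c) gives $V_\infty=\eta$.

*Step 3: condition (a).* Generate a successful episode in order: first $x$, then the messages one at a time, then the action. Each is drawn conditionally on success and on what precedes it. We may reinforce each message as soon as it is drawn, since its urn is not used again in that episode.

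An urn $u$ then returns $j$ with probability $p_{uj}\phi_j/\sum_lp_{ul}\phi_l$, where $\phi_j$ is the probability of success after drawing $j$. Since $\phi_j\ge1/B$, this differs from $p_{uj}$ by a relative error of at most $B\omega$, where $\omega=\max_j\phi_j-\min_j\phi_j$. Let $N\le k$ be the number of earlier additions to $u$. There are three cases.

- Suppose that $y\le H$ and $u$ belongs to step $T$. Then $\omega\le1$, and $N\le5BH$ by (b).
- Suppose that $y\le H$ and $u$ belongs to an earlier step. By (b), each message urn of step $T$ is within $5BH/\theta\le5B/H$ of uniform in total variation. If these urns were exactly uniform, $\phi_j$ would not depend on $j$. So $\omega\le10nB/H$.
- Suppose that $y>H$. By (c), every $\phi_j$ is within $y^{-1/2}$ of $\eta$. So $\omega\le2y^{-1/2}$.

In all three cases the relative error is at most

$$\psi(N)=B\,\mathbf 1[N\le5BH]+10nB^2H^{-1/2}\min\{1,(M^dH/N)^{1/2}\}.$$

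The sum in (6) is $O(H^{-1/2}\log M)=o(1)$. By Lemma 4 and (7), with probability $1-o(1)$ every $F$ equals $(1+o(1))M^{-d}$ for all $k\le k^*$.

*Step 4: condition (b).* By (a), a successful episode uses a given message urn of step $T$ with probability at most $2BM^{-d}$. Apply Lemma 1 with $\kappa=1$ and $z=H$. While $y\le H$, the urn has had at most $4By+H\le5BH$ additions. The probability that this fails for some urn is at most $nM^de^{-H}=o(1)$.

*Step 5: condition (c).* Fix one of the $M^d$ action urns in (c). Let $G$ be its total weight on guesses and $P$ its weight on passing. By (a), a successful episode uses it with probability at least $M^{-d}/(2B)$. Apply Lemma 1 with $\kappa=1/2$ and $z=H/(16B)$. With probability $1-o(1)$, all these urns satisfy

$$G+P\ge y/(8B)\qquad\text{whenever }y\ge H\text{ and }k\le k^*.\tag{8}$$

Now put

$$Z=\frac{G(G+1)\cdots(G+q-1)}{P}.$$

A reinforced guess multiplies $Z$ by $1+q/G$, and a reinforced pass multiplies it by $1-1/(P+1)$.

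The success probability of a fixed guess, averaged over $x$, is at most $2/B$. By (a), up to a common positive factor, the next success reinforces a guess at this urn with probability at most $4G/B$, and a pass with probability at least $\eta P/2$. Since

$$\frac{4q}B-\frac{\eta P}{2(P+1)}\le\frac{4q}B-\frac\eta4\le0,$$

the stopped process $Z$ is a supermartingale. Its initial value $Z_0$ does not depend on $M$.

Except with probability $M^{d-n}=1/M$, all $M^d$ urns therefore satisfy $G^q\le Z_0M^n(G+P)$ for all $k\le k^*$. We have $M^{n/q}\le H^{1/8}$ and $q\ge8$. Together with (8), this gives for $y\ge H$

$$\frac G{G+P}=O(H^{1/8}y^{-7/8})=O(y^{-3/4}),$$

which is at most $y^{-1/2}$ for large $M$. ■

The two theorems together determine the threshold.

**Theorem 3.** *Fix $n\ge2$ and a positive function $\theta(M)$. Then $\mathbb EV_\infty\to V^*$ as $M\to\infty$ for every turn-based task with $n$ agents if and only if*

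$$\limsup_{M\to\infty}\frac{\log\theta(M)}{\log M}\le0.$$

**Proof:** If the condition holds, then for each task and each $\varepsilon$, inequality (1) holds for all large $M$. Since $V_\infty\le V^*$, convergence follows.

Otherwise, $\theta(M)\ge M^\beta$ along a subsequence, for some $\beta\in(0,1]$. Theorem 2 gives a task with $V^*=1$ in which $\mathbb EV_\infty\to\eta<1$ along that subsequence. ■

### 4.3 Simultaneous Actions

When agents act simultaneously, even fully informed learners can settle on a poor convention. Extra messages also overcome this obstacle. The mechanism resembles Robson's secret handshake [17].

**Definition 7 (Greeting).** A *greeting* consists of two steps placed before the task, with no actions and with observations that show only the step. In the first, only agent 1 speaks. In the second, only the other agents speak. A silent agent sends the null message. The spoken messages are learned by Algorithm 1 like all others.

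The proofs of Lemmas 2 and 3 apply without change.

**Theorem 4.** *For every task with $n\ge3$ agents, preceded by a greeting, and every fixed $\theta>0$, we have $\mathbb EV_\infty\to V^*$ as $M\to\infty$.*

**Proof:** We first show that $V_\infty=V^*$ almost surely in the free process. Fix $\varepsilon>0$.

Call agent 1's first message the *opening*. Every later key determines the opening. Indeed, the speakers of the second step hear it directly. Since $n\ge3$, every agent then hears one of those speakers, and the claim follows by induction. So the later urns fall into disjoint *blocks*, one for each opening $c$. Let $V^c$ be the probability of success given $c$.

A block changes only at its own successes. Given a success with opening $c$, the law of the rest of the episode depends only on block $c$. Thus the blocks, each indexed by its own successes, can be generated in advance as independent copies of one Markov chain. Infinitely many blocks are started, because episode $k+1$ invents an opening and succeeds with probability at least $r\theta/(\theta+k)$.

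Lemma 3(2), applied with the opening fixed, shows that $V^c$ is a submartingale. It remains one when indexed by the block's successes, since conditioning on success only divides the drift by $V^c$.

Fix a deterministic optimal centralized policy. With positive probability, a block begins as follows. Each complete history that is possible under this policy occurs in $N$ successes, and every message urn always repeats its first message. By Lemma 3(3), each action urn involved is always reinforced on the same action.

After this beginning, every urn on those trajectories draws its designated output with probability at least $N/(N+\theta+|\boldsymbol A|)$. For large $N$, this gives $V^c\ge V^*-\varepsilon/2$. Apply Ville's inequality to $V^*-V^c$. With conditional probability at least $1/2$, we have $V^c\ge V^*-\varepsilon$ forever after. By independence, almost surely some block $c$ behaves in this way.

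Let $X_k$ be the weight of this opening after $k$ episodes, and let $w_k\le\theta+k$ be the total weight of the opening urn. Once $X_k\ge1$, the next episode is a success of block $c$ with probability $X_kV^c_k/w_k\ge r/(\theta+k)$. So the block has infinitely many successes, and eventually $V_k^c\ge V^*-\varepsilon$.

For each block, from its first success on, the sums

$$\sum_k\left(\frac{X_{k+1}-X_k}{X_k}-\frac{V_k^c}{w_k}\right),\qquad \sum_k\left(\frac{w_{k+1}-w_k}{w_k}-\frac{V_k}{w_k}\right)$$

are martingales. They are bounded in $L^2$ because $\sum_jj^{-2}<\infty$. Hence, almost surely,

$$\log\frac{X_k}{w_k}=\sum_{l<k}\frac{V^c_l-V_l}{w_l}+O(1).$$

The left side is at most 0, and $\sum1/w_l=\infty$. Therefore $V_\infty\ge V^*-\varepsilon$, and so $V_\infty=V^*$ almost surely.

Choose $K$ so that the expected fraction of successes in the first $K$ free episodes is at least $V^*-\varepsilon$. These episodes contain at most $U=n(T+2)K$ inventions. Lemmas 2 and 3(1) give $\mathbb EV_\infty\ge V^*-\varepsilon-U^2/M$ for the $M$-message process. ■

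## 5 Discussion

The proofs identify two positive effects of extra messages. The first is that different histories receive different names. Below the threshold, each urn keeps reusing a small vocabulary, and these vocabularies are disjoint when $M$ is large. The team then has perfect recall for long enough to learn its actions. Collisions occur later, but by Lemma 2 they cannot reduce the expected value.

The second effect is that different openings start independent attempts to coordinate, and reinforcement selects among them.

Above the threshold, each urn spreads over a polynomially large vocabulary. After a fixed number of steps, these vocabularies overlap so thoroughly that the past is erased. The receiver learns to ignore the messages, and the senders then have too little incentive to improve them. The practical rule is to keep the *total* initial weight fixed when enlarging the message set.

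For bounded $\theta$, condition (1) asks for a number of bits per message that is polynomial in $n$, $T$ and $\log(|\boldsymbol\Omega||\boldsymbol A|/(r\varepsilon))$. It does not depend on the number of states.

The positive results also yield exactly optimal policies. Draw one output from every urn independently after $k$ episodes. The resulting deterministic policy has mean value $V_k$, and its value lies in a finite set that does not depend on $M$. Under the hypotheses of Theorem 4, or below the threshold in Theorem 3, it is therefore optimal with probability tending to one as $k\to\infty$ and then $M\to\infty$.

The results have limits. They assume a visible step number, a binary reward with $r>0$, and undiscounted credit. They therefore do not literally cover the button-pushing experiment of [1], whose episodes have variable length. They also give no efficient bound on learning time, since the period $K$ in Theorem 1 is doubly exponential.

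## 6 Conclusions and Future Work

For turn-based stochastic tasks, extra messages guarantee that Profit Sharing approaches the centralized optimum exactly when their total initial weight is subpolynomial in their number. With fixed total weight, at least three agents and a greeting, the guarantee extends to simultaneous actions.

Three questions remain open. One is whether an ordinary round of simultaneous talk can replace the greeting. Another is whether the same threshold holds for policies that cannot see the step. The last is whether $V_\infty$ equals $V^*$ exactly with probability tending to one.
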